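\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SLA}{\textup{\textsc{Shortest LA-MAPF}}}
\newcommand{\RST}{\textup{\textsc{Restricted Sliding Tokens}}}

\title{PSPACE-Completeness of Optimal Multi-Agent Path Finding\\
for Large Agents with Two Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Path Finding for Large Agents (LA-MAPF), congruent labeled disks move one at a time along the edges of a graph drawn in the plane. Zhang, Kamiyama, and Yoshiwatari proved that solvability is PSPACE-complete, using unboundedly many holes (unoccupied vertices). We ask what happens when holes are scarce. For every fixed number of holes, we decide solvability in polynomial time. Nevertheless, with exactly two holes it is PSPACE-complete to decide whether a number of moves given in binary suffices, even on plane graphs with horizontal and vertical edges. With one hole, this problem is NP-complete. We also prove that, for every fixed number $h\ge2$ of holes, the worst-case length of a shortest plan on $n$ vertices is $\exp((1+o(1))\sqrt{n\ln n})$.
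\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), labeled agents stand on the vertices of a graph and must reach their goal vertices without colliding. In the variant for large agents (LA-MAPF)~\cite{Li19}, the graph is drawn in the plane and the agents are disks. An edge may then be unusable because another agent stands beside it. Throughout this paper one agent moves at a time, and an unoccupied vertex is called a \emph{hole}.

For point agents on undirected graphs, the number of holes does not change the complexity of the basic problems. Solvability is decidable in polynomial time, and a solvable instance on $n$ vertices has a plan of $O(n^3)$ moves~\cite{KMS84}. Deciding whether a given number of moves suffices is NP-complete, already with one hole~\cite{RW90}. In some related puzzles different pieces obey different rules, and then even solvability can be PSPACE-complete with one hole. An example is $1\times1$ Rush Hour with fixed blocks~\cite{Brunner20}.

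For LA-MAPF, Dergachev and Yakovlev~\cite{DY22} gave a polynomial-time algorithm that may fail on solvable instances, and Agafonov and Yakovlev~\cite{AY25} showed that solvability is NP-hard. Recently, Zhang, Kamiyama, and Yoshiwatari~\cite{ZKY26} proved it PSPACE-complete, even for \emph{orthogonal plane} instances, in which the edges are horizontal or vertical and do not cross. Their reduction uses many wires, each of which stores information in the position of its own hole. It is therefore natural to ask how many holes are needed before large agents become harder to route than point agents. We are not aware of earlier work on this question.

\paragraph{Our Contribution.}
For optimal planning, the answer is two. Let \SLA{} be the problem of deciding whether an instance has a plan of at most $L$ moves, where $L$ is given in binary.

\begin{theorem}[Main Theorem]\label{thm:main}
\SLA{} is {\rm PSPACE}-complete for orthogonal plane instances with exactly two holes. For instances with one hole, it is {\rm NP}-complete.
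\end{theorem}

For solvability, no constant number of holes is enough.

\begin{theorem}\label{thm:solv}
Solvability of an instance $I$ with $n$ vertices and $h$ holes can be decided in time $\binom nh\,|I|^{O(1)}$. If edges may cross and the Strong Exponential Time Hypothesis holds, then it cannot be decided in time $O(n^{h-1-\varepsilon})$ for any fixed $h\ge3$ and $\varepsilon>0$.
\end{theorem}

The second hole also changes the length of plans, from $O(n^3)$ to superpolynomial. Any fixed number of further holes leaves the leading term of the exponent unchanged.

\begin{theorem}\label{thm:length}
Fix $h\ge2$. Among solvable instances with $n$ vertices and $h$ holes, the maximum length of a shortest plan is $\exp((1+o(1))\sqrt{n\ln n})$. The lower bound is attained by orthogonal plane instances.
\end{theorem}

The upper bounds use the permutation group generated by closed walks of the holes, an approach that goes back to Wilson~\cite{Wilson74}. For the hardness proof, the positions of two holes carry only $O(\log n)$ bits, so the computation has to be stored in the permutation of the agents. We let each hole unblock edges for the other, so that together they can apply only two permutations $\alpha,\beta$ and their inverses. Plans thereby become words.

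The closest earlier result is Jerrum's theorem~\cite{Jerrum85} that the minimum-length generator sequence problem for permutation groups is PSPACE-complete, even with two generators. The idea of enforcing a computation through a tight bound on word length comes from that work. We cannot apply the theorem itself, because our plane drawing realizes only special generators: their cycles must meet a common path in intervals. We show instead that such generators can measure how long a reconfiguration sequence stays in each local state. We then transform \RST, the source problem of~\cite{ZKY26}, so that all these durations are known in advance. We also use two classical devices, disjoint cycles of prime lengths~\cite{Landau03} and the encoding of assignments by residues~\cite{SM73}.

\section{Preliminaries}

Graphs are finite and undirected. Words in permutations are applied from left to right, and $\Z_q$ denotes the integers modulo $q$.

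\subsection{LA-MAPF}

We use the model of~\cite{AY25,ZKY26}.

\begin{definition}[LA-MAPF Instance]
An instance consists of a graph $G=(V,E)$ whose vertices are points of $\mathbb{Q}^2$ and whose edges are straight segments, a set $A$ of agents, a rational radius $r>0$, and start and goal configurations $C_s,C_g$. A \emph{configuration} is a map $A\to V$ that places any two agents at distance at least $2r$.
\end{definition}

We write $n=|V|$ and $h=n-|A|$. A \emph{move} takes one agent along an edge, provided that every other agent is at distance at least $2r$ from that edge. A \emph{plan} is a sequence of moves, and its \emph{length} is the number of moves. The instance is \emph{solvable} if some plan leads from $C_s$ to $C_g$.

A \emph{key} of an edge is a vertex, other than its ends, at distance less than $2r$ from it. Thus an agent can move along an edge exactly when the other end and all keys of the edge are holes. This condition depends only on the set of holes, and every move can be undone. We often regard a move as a step of a hole in the opposite direction.

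\subsection{\textsc{Sliding Tokens}}

An instance of \RST{} has a graph whose vertex set is partitioned into \emph{cliques} of size two or three. The vertices of a clique are its \emph{ports}, and edges between different cliques are \emph{link edges}. A \emph{token configuration} selects one port of each clique so that no link edge has both ends selected. The selected vertices must remain independent, so a token can slide only within its clique. The problem can therefore be stated as follows.

\begin{definition}[\RST]
Given token configurations $y^s$ and $y^g$, decide whether there is a sequence of token configurations from $y^s$ to $y^g$ in which consecutive members differ in one clique.
\end{definition}

This problem is PSPACE-complete~\cite{BC09,HD05}. We do not need the planarity and degree restrictions under which this is known.

\section{Membership in PSPACE and Upper Bounds}

\begin{lemma}\label{lem:member}
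\SLA{} belongs to {\rm PSPACE}. With one hole it is {\rm NP}-complete, and every solvable instance has a plan of length $O(n^3)$.
\end{lemma}

\begin{proof}
We can guess a plan move by move, storing one configuration and a binary counter. Savitch's theorem~\cite{Savitch70} gives the first claim.

With one hole, an edge that has a key can never be used. After deleting these edges we have an instance with point agents, which needs $O(n^3)$ moves if it is solvable~\cite{KMS84}. This gives membership in NP. On a unit square grid with $r=1/4$ no edge has a key, and we obtain the shortest solution problem for the generalized 15-puzzle, which is NP-hard~\cite{RW90}.
\end{proof}

We use two results about a group generated by a set of permutations of at most $n$ points. Membership in the group can be tested in polynomial time~\cite{FHL80}. Moreover, every element is a product of at most $\exp((1+o(1))\sqrt{n\ln n})$ generators and inverses, uniformly over all such groups and generating sets~\cite{BS92}.

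\begin{lemma}\label{lem:upper}
Solvability can be decided in time $\binom nh|I|^{O(1)}$. A solvable instance has a plan of length at most $\binom nh\exp((1+o(1))\sqrt{n\ln n})$.
\end{lemma}

\begin{proof}
Form a graph on the $h$-element subsets of $V$ as follows. Join $U$ to $(U\setminus\{v\})\cup\{v'\}$ whenever $vv'\in E$, $v\in U$, $v'\notin U$, and $U$ contains all keys of $vv'$. Plans from $C_s$ correspond to walks from the hole set $U_s$ of $C_s$. A walk from $U$ to $U'$ transports the agents by a bijection $V\setminus U\to V\setminus U'$, and the reversed walk gives the inverse bijection.

Compute a spanning tree of the component of $U_s$, together with the bijection along the tree path from $U_s$ to each node. The closed walks at $U_s$ induce a permutation group $\Gamma$ on $V\setminus U_s$. It is generated by the closed walks that consist of a tree path, one non-tree edge, and a tree path back. There are at most $\binom nh|E|$ of these, each of length less than $2\binom nh$.

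If the hole set of $C_g$ is outside the component, there is no plan. Otherwise, move $C_g$ along the tree to a configuration $C'$ with hole set $U_s$. A plan exists if and only if the permutation taking $C_s$ to $C'$ lies in $\Gamma$. To test this, scan the generators, and keep one only if it is outside the group generated by those already kept. At most $\log_2 n!$ are kept, so every membership test takes time polynomial in $n$. The length bound follows from~\cite{BS92} by replacing each generator with its closed walk and appending the tree path.
\end{proof}

\section{PSPACE-Hardness}

Fix an instance of \RST{} with $m\ge1$ cliques. We construct an orthogonal plane instance $I_{\rm LA}$ with two holes and an integer $L$ such that
\[
y^g\text{ is reachable from }y^s
\quad\Longleftrightarrow\quad
I_{\rm LA}\text{ has a plan of length at most }L .
\]

\subsection{Schedules with prescribed histograms}

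A \emph{state} is a vector in $\{0,1,2\}^N$, whose coordinates $0,\dots,N-1$ are called \emph{variables}. Let $T$ be a multiple of $N$. A \emph{schedule} of length $T$ is a sequence of states $z_0,\dots,z_{T-1}$ with the following property: setting $z_{-1}=z_T=\mathbf 0$, the state $z_t$ differs from $z_{t-1}$ at most in the variable $t\bmod N$, for $0\le t\le T$. A \emph{scope} is a nonempty set of variables. The \emph{histogram} of the schedule on a scope $S$ records, for each assignment to $S$, the number of $t\in\{0,\dots,T-1\}$ for which $z_t$ agrees with that assignment.

\begin{lemma}\label{lem:hist}
In polynomial time we can compute $N$, a positive multiple $T$ of $N$ in binary, a family of scopes of size at most three that contains all singletons, and a prescribed histogram for each scope, such that:
\begin{enumerate}
\item[(1)] The entries of each prescribed histogram are nonnegative multiples of $N$ with sum $T$.
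\item[(2)] Some schedule of length $T$ has all the prescribed histograms if and only if $y^g$ is reachable from $y^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The idea is to allow the constraints to be switched off once the goal has been reached. The schedule can then fill up its histograms to values that do not depend on the route taken.

\emph{Variables and scopes.}
Each clique $X$ has a variable $y_X$ for its selected port. Each link edge gives a \emph{link condition}, which says that its ends are not both selected. Each clique $X$ gives a \emph{goal condition} $y_X=y^g_X$. Every condition $c$ has a \emph{switch} variable $f_c$, which is on or off. Two further bits form the \emph{mode} $\mu=\mu_1\mu_2$. A state $(y,f,\mu)$ is \emph{valid} if all variables are in their intended ranges and
\begin{itemize}
\item every condition whose switch is on holds for $y$;
\item $\mu\in\{00,10,11\}$;
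\item all link switches are on if $\mu=00$, and all goal switches are on if $\mu=10$.
\end{itemize}
Let $f^0$ be the setting in which exactly the link switches are on. Name the values so that $(y^s,f^0,00)=\mathbf0$. The scopes are the singletons and, for each condition $c$, the set $\{f_c,\mu_1,\mu_2\}$ and the set consisting of $f_c$ and the variables of $c$. Every violation of validity is visible on a single scope.

\emph{Weights.}
Consider all pairs consisting of a choice $y$ of ports and an arbitrary switch setting. In each pair, turn off the switches of the conditions violated by $y$. Let $\eta(y,f)$ be the number of pairs that result in $(y,f)$. Then $\eta(y,f)\ge1$ exactly when $(y,f,11)$ is valid.

Starting from $(y^g,f^0,00)$, turn on the goal switches one at a time in a fixed order, and then change the mode to $10$. Let $Z$ be the set of the $m+1$ valid states entered in this way. Call a nonnegative integer function $\theta$ on states \emph{admissible} if it equals $1$ on $Z$, has total weight $3^m$ on the valid states of the form $(y,f^0,00)$, and vanishes elsewhere. Define $\omega_\theta=\theta$ outside mode $11$, and
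\[
\omega_\theta(y,f,11)=(3^m+1)\,\eta(y,f)-\theta(y,f,00)-\theta(y,f,10).
\]
The subtracted terms sum to at most $3^m$. Hence $\omega_\theta$ is positive on all valid states of mode $11$. It vanishes on all invalid states.

The marginal of $\omega_\theta$ on a scope does not depend on $\theta$. Indeed, on a scope without mode bits it is the marginal of $(3^m+1)\eta$. Every other scope contains no variable $y_X$, and $\sum_y\theta(y,f,\mu)$ is the same for all admissible $\theta$. To compute the marginals, put all of the weight $3^m$ on $\mathbf0$, so that $\theta$ has only $m+2$ nonzero values. The marginals of $\eta$ are also easy to compute, because the restriction of $(y,f)$ to a scope depends on at most three coordinates of the original pair.

Let $\Lambda=N(2N+1)$. We prescribe $\Lambda$ times these marginals, and let $T$ be $\Lambda$ times the total weight. This gives (1).

\emph{From a schedule to token moves.}
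A schedule with the prescribed histograms uses only valid states and visits mode $11$. Its first state outside mode $00$ has mode $10$, so $y=y^g$ in this state and in the preceding one. Up to that time all link conditions hold, and $y$ changes in at most one clique per step. Thus $y^g$ is reachable.

\emph{From token moves to a schedule.}
Take a shortest sequence from $y^s$ to $y^g$. It has at most $3^m$ members, so we can choose an admissible $\theta$ with $\theta(y,f^0,00)>0$ exactly for its members $y$. The support of $\omega_\theta$ is connected under changes of one variable. Indeed, the sequence and $Z$ lead from $\mathbf0$ to mode $11$, where we can turn off all switches and then change $y$ freely.

Take a depth-first tour of a spanning tree of the support, starting and ending at $\mathbf0$. Start with $z_0=\mathbf0$, make each change at the earliest later time allowed for its variable, and finish at the next multiple of $N$. Every visit lasts at most $N$ steps. A state has at most $2N$ neighbors, so the total time spent in it is at most $\Lambda$.

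This total is the sum of the exit times minus the sum of the entry times. Each incident tree edge is used once for entering and once for leaving, at times congruent modulo $N$. The starting and finishing times are also congruent. Hence the total is a multiple of $N$. By inserting waiting periods of length $N$, we make it exactly $\Lambda\omega_\theta(z)$ for every state $z$ in the support. The resulting schedule has the prescribed histograms.
\end{proof}

\subsection{Ear gadgets and orthogonal embedding}\label{sec:ears}

We next describe a class of permutations that two holes can apply in the plane.

\begin{definition}[Ear System]
Let $1,\dots,s$ be \emph{spine cells}. An \emph{ear} consists of integers $0\le a<b\le s$ and $k\ge3$ \emph{private cells} $c_1,\dots,c_k$. Its \emph{cycle} is the permutation
\[
(a+1,\ a+2,\ \dots,\ b,\ c_k,\ c_{k-1},\ \dots,\ c_1).
\]
An \emph{ear system} consists of an upper and a lower family of at least two ears each, and an integer $o$. Within each family the closed intervals $[a,b]$ are pairwise disjoint, the leftmost ear has $a<o$, and the rightmost ear has $b>o$. We write $\alpha$ and $\beta$ for the products of the cycles of the upper and the lower ears, respectively.
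\end{definition}

Given an ear system, we build a graph with two connected components and set $r=1/4$. Let $H$ be the largest value of $k$.

The first component contains the \emph{spine}, a path on the vertices $v_i=(4i,0)$ for $0\le i\le s$. An upper ear becomes a path $v_a,c_1,\dots,c_k,v_b$, where $c_i=(4a,i)$ for $i\le k-3$ and
\[
c_{k-2}=(4a,H),\qquad c_{k-1}=(4a+2,H),\qquad c_k=(4b,H).
\]
The ear also contributes two \emph{track vertices} $t^-=(4a+1,H+1)$ and $t^+=(4a+3,H+1)$ to the second component. To $t^-$, $c_{k-1}$, and $t^+$ we attach leaves, called \emph{tips}, at
\[
(4a+1,H+\tfrac14),\qquad(4a+2,H+\tfrac34),\qquad(4a+3,H+\tfrac14),
\]
respectively. Lower ears are drawn by reflection in the horizontal axis. The edges $c_{k-2}c_{k-1}$, $t^-t^+$, and $c_{k-1}c_k$ are the \emph{entry door}, the \emph{track door}, and the \emph{exit door} of the ear (Figure~\ref{fig:ear}).

\begin{figure}[htbp]
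\centering
\begin{tikzpicture}[scale=1.15, every node/.style={font=\small},
  vtx/.style={circle,fill,inner sep=1.5pt},
  tipv/.style={circle,draw,fill=white,inner sep=1.5pt}]
\draw (-1,0)--(9,0) node[right]{spine};
\draw (-1,2.6)--(9,2.6) node[right]{upper loop};
\draw (0,0)--(0,1.6) (8,0)--(8,1.6);
\draw[line width=2pt] (0,1.6)--(8,1.6) (1,2.6)--(3,2.6);
\draw (1,2.6)--(1,1.85) (3,2.6)--(3,1.85) (2,1.6)--(2,2.35);
\node[vtx,label=below:$v_a$] at (0,0){};
\node[vtx] at (4,0){};
\node[vtx,label=below:$v_b$] at (8,0){};
\node[vtx,label=left:$c_1$] at (0,1.6){};
\node[vtx,label=below:$c_2$] at (2,1.6){};
\node[vtx,label=right:$c_3$] at (8,1.6){};
\node[vtx,label=above:$t^-$] at (1,2.6){};
\node[vtx,label=above:$t^+$] at (3,2.6){};
\node[tipv] at (1,1.85){};
\node[tipv] at (3,1.85){};
\node[tipv] at (2,2.35){};
\end{tikzpicture}
\caption{An upper ear with $k=3$. The three doors are thick. The key of each door is a tip (white) belonging to the other component.}
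\label{fig:ear}
\end{figure}

Apart from its tips, the second component consists of two loops through $u=(-2,0)$. With $W=4s+1$, their vertices in order are
\begin{align*}
&u,\ (-1,0),\ (-1,H+1),\ \dots,\ (W,H+1),\ (W,H+2),\ (-2,H+2),\ u;\\
&u,\ (-2,-H-1),\ \dots,\ (W,-H-1),\ (W,-H-2),\ (-3,-H-2),\ (-3,0),\ u.
\end{align*}
The dots stand for the track vertices of the upper and the lower ears, respectively, from left to right. The drawing is orthogonal and plane. Its number of vertices is the number of cells plus $O(1)$ per ear.

\begin{lemma}\label{lem:keys}
Each door has exactly one key, namely the tip at distance $1/4$ from it. No other edge has a key, and any two vertices are more than $2r$ apart.
\end{lemma}

\begin{proof}
Extend the edge of each tip to length one. It then ends at an integer point that is interior to a door and lies on no other edge. All edges are now axis-parallel with integer ends, so an integer point that is not on an edge has distance at least $1$ from it. Every vertex other than a tip is an integer point lying only on its own edges. A tip has distance $1/4$ from its door and at least $3/4$ from every other non-incident edge. Distinct vertices are at least $3/4$ apart. The claims follow since $2r=1/2$.
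\end{proof}

Let $C_s$ have holes at the \emph{home} vertices $v_o$ and $u$, and an agent on every other vertex. When the first hole is at $v_i$, we identify spine cell $j$ with $v_{j-1}$ if $j\le i$, and with $v_j$ otherwise. We extend $\alpha$ so that it also shifts the vertices of the upper loop other than $u$ cyclically, one step against the listed order. We extend $\beta$ in the same way on the lower loop.

For a word $w$ in $\alpha^{\pm1},\beta^{\pm1}$, let $C_w$ be obtained from $C_s$ by applying $w$ to the positions of the agents. Let $|w|$ be the number of letters of $w$, and let $\sigma_\alpha(w),\sigma_\beta(w)$ be its exponent sums. We call $w$ \emph{positive} if it contains no inverse letter.

\begin{lemma}[Plans and Words]\label{lem:words}
In polynomial time we can compute positive integers $\lambda_\alpha,\lambda_\beta=O(n^2)$ such that the following hold, where $\lambda(w)=\lambda_\alpha\sigma_\alpha(w)+\lambda_\beta\sigma_\beta(w)$.
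\begin{enumerate}
\item[(1)] Every $C_w$ is reachable from $C_s$. If $w$ is positive, then it is reachable in $\lambda(w)$ moves.
\item[(2)] Suppose that a plan of length $\ell$ leads from $C_s$ to a configuration $C$ with both holes at home. Then $C=C_w$ for a word $w$ with $|w|\le\ell$ and $\lambda(w)\le\ell$. The last inequality is strict unless $w$ is positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Each component always contains one hole. Deleting the doors leaves a forest, whose trees we call \emph{rooms}. A hole moves freely within its room. A step followed by its reverse changes nothing, so the effect of a walk within a room depends only on its two ends.

Let $R$ be the room containing the spine, and $F_0$ the room containing $u$. Consider one family, with ears $1,\dots,g$ from left to right. Let $E_j$ be the room containing the vertex $c_{k-1}$ of ear $j$. For $0<j<g$, let $F_j$ be the room between track doors $j$ and $j+1$, and put $F_g=F_0$. By Lemma~\ref{lem:keys}, crossing a door in a given direction determines the positions of both holes. The doors of ear $j$ change the pair of rooms containing the holes exactly as follows:
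\[
(R,F_{j-1})\ \overset{\text{entry}}{\longleftrightarrow}\
(E_j,F_{j-1})\ \overset{\text{track}}{\longleftrightarrow}\
(E_j,F_j)\ \overset{\text{exit}}{\longleftrightarrow}\ (R,F_j).
\]
Thus the reachable pairs of rooms form two cycles, one per family, which share only $(R,F_0)$.

\textbf{(1)} Let $P_\alpha$ be the plan that starts and ends at home and follows the upper cycle once in the displayed order, with the holes taking direct paths within rooms. The second hole goes once around the upper loop, apart from visits to tips, and so shifts that loop as $\alpha$ does. Steps of the first hole along the spine keep every agent in its cell. When this hole runs through an ear from $v_a$ to $v_b$, the agent at $c_1$ moves to $v_a$, the agent at each $c_{i+1}$ moves to $c_i$, and the agent at $v_b$ moves to $c_k$. In terms of cells, this is the cycle of the ear. Hence $P_\alpha$ applies $\alpha$.

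Define $P_\beta$ likewise, and let $\lambda_\alpha,\lambda_\beta$ be the lengths of the two plans. The reversed plans $P_{\alpha^{-1}},P_{\beta^{-1}}$ apply the inverses. Concatenating these plans proves (1).

\textbf{(2)} We may assume that the plan is a shortest one from $C_s$ to $C$. Suppose that two consecutive door crossings use the same door. Since a door joins different rooms, they have opposite directions, and between them each hole makes a closed walk within a room. This part of the plan, including the two crossings, has no effect, contrary to minimality. So the walk on pairs of rooms never backtracks. It therefore consists of complete turns around the two cycles, and these spell a word $w$. The plan crosses the same doors as the concatenation in (1), so $C=C_w$. Clearly $|w|\le\ell$.

For a letter $\gamma$, let $\epsilon(\gamma)=\pm1$ be its exponent. Write the length of $P_\gamma$ as $\mathrm{in}(\gamma)+\mathrm{core}(\gamma)+\mathrm{out}(\gamma)$, where the core runs from the first door crossing to the last one, inclusive. Our plan spends at least $\mathrm{core}(\gamma)>0$ moves on the core of each letter.

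Between the cores of consecutive letters $\gamma,\delta$, it spends at least
\[
\epsilon(\gamma)\,\mathrm{out}(\gamma)+\epsilon(\delta)\,\mathrm{in}(\delta)
\]
moves. If both letters are inverse letters, this is trivial. If exactly one is, it is the triangle inequality in the trees $R$ and $F_0$. If neither is, the first hole goes from the right side of a rightmost ear to the left side of a leftmost ear, and so passes $v_o$. The second hole goes from the final part of a loop to the initial part of a loop, and so passes $u$. This proves the bound in all cases.

The plan also spends at least $\mathrm{in}(\gamma)$ moves before the core of its first letter $\gamma$, and similarly at the end. Summing over the letters of $w$ gives
\[
\ell\ \ge\ \sum_\gamma\Bigl(\mathrm{core}(\gamma)+\epsilon(\gamma)\bigl(\mathrm{in}(\gamma)+\mathrm{out}(\gamma)\bigr)\Bigr)
\ =\ \lambda(w)+2\sum_{\gamma:\ \epsilon(\gamma)=-1}\mathrm{core}(\gamma).\qedhere
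\]
\end{proof}

\subsection{Clock and counter gadgets}

For a prime $p\ge5$, an \emph{$\alpha$-clock} of length $p$ is an upper ear with one spine cell and $p-1$ private cells that shares no cell with a lower ear. The action of a word $w$ on it determines $\sigma_\alpha(w)\bmod p$. A \emph{$\beta$-clock} is defined symmetrically.

Counters examine positive words with a fixed number $K$ of letters $\alpha$. We write such a word and its partial sums as
\begin{equation}\label{eq:word}
w=\beta^{x_0}\alpha\,\beta^{x_1}\alpha\cdots\alpha\,\beta^{x_K},
\qquad \bar x_\tau=x_0+\dots+x_\tau,\qquad \bar x_{-1}=0 .
\end{equation}
A \emph{counter} has parameters $(d,\varphi,q,\nu)$. Here $d\ge4$ divides $K$, $\varphi\in\Z_d$, $q\ge4$, and $\nu$ assigns to the elements of $\Z_q$ nonnegative multiples of $d$ with sum $K$. We first define it on the infinite set of cells
\[
\Omega=\{(i,j)\in\Z\times\Z_q:\ j=0\ \text{ or }\ d\mid i\}.
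\]
The letter $\alpha$ maps $(i,0)$ to $(i+1,0)$, and the letter $\beta$ maps $(i,j)$ to $(i,j+1)$ when $d\mid i$. Each letter fixes the remaining cells. One may picture a conveyor belt with a circular siding at every $d$-th position. Call $(i,0)$ an \emph{express cell} if $i\not\equiv-\varphi\pmod d$. The \emph{target} of the counter is
\[
\pi(i,j)=
\begin{cases}
(i+K,\,0)&\text{if $(i,j)$ is an express cell},\\
(i+\nu(-j),\,j)&\text{otherwise}.
\end{cases}
\]
All these shifts are multiples of $d$ and depend only on $(i\bmod d,\,j)$. Hence $\pi$ is a permutation. Like $\alpha$ and $\beta$, it commutes with translation by $d$.

For a prime $p$, the \emph{$p$-copy} of the counter is obtained by taking $i$ modulo $dp$. It can be built from ears. The cycle of $\alpha$ is an upper ear with spine cells $(0,0),\dots,(dp-4,0)$ and three private cells. Since $d\ge4$, every cell $(i,0)$ with $d\mid i$ is a spine cell. Its siding is a lower ear with this one spine cell and $q-1$ private cells. The intervals of these lower ears are disjoint.

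\begin{lemma}[Counter Invariant]\label{lem:counter}
Let $w$ be as in~\eqref{eq:word} with $q\mid\bar x_K$, and let $\mathcal P$ be a set of primes whose product exceeds $K$. Then $w$ acts as $\pi$ on the $p$-copies for all $p\in\mathcal P$ if and only if:
\begin{enumerate}
\item[(a)] $q\mid x_\tau$ for all $\tau\in\{0,\dots,K\}$ with $\tau\not\equiv\varphi\pmod d$.
\item[(b)] For each $j\in\Z_q$, exactly $\nu(j)$ indices $\tau\in\{0,\dots,K-1\}$ satisfy $\bar x_\tau\equiv j\pmod q$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Omega$, both $w$ and $\pi$ increase the first coordinate of a cell by a number in $[0,K]$. Two such numbers that agree modulo every $p\in\mathcal P$ are equal. So $w$ and $\pi$ agree on all the copies exactly when they agree on $\Omega$.

An agent starting at $(i,0)$ ends at $(i+K,0)$ exactly when its second coordinate is $0$ after every block $\beta^{x_\tau}$. This means that $q\mid x_\tau$ whenever $d\mid i+\tau$. Therefore $w$ and $\pi$ agree on all express cells if and only if (a) holds.

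Assume (a), and follow an agent starting at a cell $(i,j)$ that is not an express cell. We claim that just before the block $\beta^{x_\tau}$ its second coordinate is $j+\bar x_{\tau-1}$, and that if this coordinate is $0$, then its first coordinate is congruent to $\tau-\varphi$ modulo $d$. This holds for $\tau=0$. If $\tau\not\equiv\varphi$, the block acts trivially and $q\mid x_\tau$. If $\tau\equiv\varphi$, the first coordinate is a multiple of $d$ whatever the second coordinate is, so the block adds $x_\tau$ to the second coordinate. In both cases the claim holds again after the next letter $\alpha$.

The agent thus advances once for each $\tau<K$ with $\bar x_\tau\equiv-j\pmod q$, and it ends with second coordinate $j$. Every $j\in\Z_q$ occurs in some cell that is not an express cell. Hence agreement on these cells is equivalent to (b).
\end{proof}

\subsection{Start and goal configurations}

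Take $N$, $T$, the scopes, and the histograms from Lemma~\ref{lem:hist}. Let $q_0,\dots,q_{N-1}$ be the first $N$ primes that are at least $5$. An integer $x$ \emph{encodes} the vector $(x\bmod q_i)_i$. Put
\[
Q=q_0\cdots q_{N-1},\qquad K=4T,\qquad K'=(K+1)Q .
\]

\paragraph{Scope counters.}
For each scope $S$ we use a counter with $d=4$, $\varphi=0$, and $q=\prod_{i\in S}q_i$. Its value $\nu(j)$ is four times the prescribed count of the assignment $(j\bmod q_i)_{i\in S}$. If one of these residues exceeds $2$, then $\nu(j)=0$.

\paragraph{Variable counters.}
For each variable $i$ we use a counter with $d=4N$, $\varphi=4i$, $q=q_i$, and the same $\nu$ as for the scope $\{i\}$. By Lemma~\ref{lem:hist}(1), the parameters of both kinds of counter meet the requirements above.

\paragraph{The instance.}
Let $\mathcal P$ consist of the first $\rho$ primes that are at least $5$, where $\rho\ge2$ is chosen below. For every $p\in\mathcal P$, take an $\alpha$-clock and a $\beta$-clock of length $p$, and the $p$-copy of every counter. Place these gadgets along one spine, with one unused cell between neighbors. Put one clock of each kind at each end, and let $o$ be the left end of the interval of the third gadget. This is an ear system, and Section~\ref{sec:ears} provides the graph and $C_s$.

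The goal $C_g$ is obtained from $C_s$ by applying the target $\pi$ on every copy of a counter, $\alpha^K$ on the $\alpha$-clocks and the upper loop, and $\beta^{K'}$ on the $\beta$-clocks and the lower loop. All other agents keep their positions. This defines $I_{\rm LA}$. Finally, set
\[
L=\lambda_\alpha K+\lambda_\beta K',\qquad M=\prod_{p\in\mathcal P}p,
\]
and choose the least $\rho\ge2$ for which $M>2L$.

\subsection{Polynomial size}

\begin{lemma}\label{lem:size}
The pair $(I_{\rm LA},L)$ is well defined and can be computed in polynomial time.
\end{lemma}

\begin{proof}
The numbers $K$ and $K'$ have polynomially many bits and do not depend on $\rho$. Scopes have size at most three, so every $d$ and $q$ is polynomially bounded. Hence $n$, $\lambda_\alpha$, and $\lambda_\beta$ are bounded by a polynomial in $\rho$ and the input size. Since $M\ge2^\rho$, a polynomially bounded $\rho$ satisfies $M>2L$, and we find the least one by trying $\rho=2,3,\dots$ in turn. Each goal position is computed by modular arithmetic. All coordinates are polynomially bounded multiples of $1/4$.
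\end{proof}

\subsection{Correctness}

\begin{lemma}\label{lem:sound}
If $I_{\rm LA}$ has a plan of length at most $L$, then $y^g$ is reachable from $y^s$.
\end{lemma}

\begin{proof}
Take the word $w$ with $C_w=C_g$ given by Lemma~\ref{lem:words}(2). The clocks show that $\sigma_\alpha(w)\equiv K$ and $\sigma_\beta(w)\equiv K'$ modulo $M$. Since $|w|$, $K$, and $K'$ are at most $L<M/2$, both congruences are equalities. So $\lambda(w)=L$, and Lemma~\ref{lem:words}(2) shows that $w$ is positive. It has the form~\eqref{eq:word} with $\bar x_K=K'$, a multiple of $Q$. As $M>K$, conditions (a) and (b) of Lemma~\ref{lem:counter} hold for every counter.

For $0\le t\le T$, let $z_t$ be the vector encoded by $\bar x_{4t}$, and let $z_{-1}=\mathbf0$. Then $z_T=\mathbf0$. By (a) for the variable counters, $\bar x_\tau$ can differ from $\bar x_{\tau-1}$ modulo $q_i$ only if $\tau\equiv4i\pmod{4N}$. Thus $\bar x_\tau$ encodes $z_{\lfloor\tau/4\rfloor}$, and $z_t$ differs from $z_{t-1}$ at most in the variable $t\bmod N$. By (b) for the scope counters, all entries of $z_0,\dots,z_{T-1}$ lie in $\{0,1,2\}$, and this schedule has the prescribed histograms. Lemma~\ref{lem:hist} completes the proof.
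\end{proof}

\begin{lemma}\label{lem:complete}
If $y^g$ is reachable from $y^s$, then $I_{\rm LA}$ has a plan of length $L$.
\end{lemma}

\begin{proof}
Take a schedule from Lemma~\ref{lem:hist}. By the Chinese remainder theorem, we can choose $x_0,\dots,x_K\in\{0,\dots,Q-1\}$ so that each $\bar x_\tau$ encodes $z_{\lfloor\tau/4\rfloor}$. Then $\bar x_K$ is a multiple of $Q$ smaller than $K'$. Add $K'-\bar x_K$ to $x_K$, which changes no residue.

The resulting word $w$ in~\eqref{eq:word} has $K$ letters $\alpha$ and $K'$ letters $\beta$, so it acts as required on the clocks and the loops. It also satisfies (a) and (b) for every counter. Hence $C_w=C_g$ by Lemma~\ref{lem:counter}, and Lemma~\ref{lem:words}(1) gives a plan of length $\lambda(w)=L$.
\end{proof}

Lemmas~\ref{lem:size}, \ref{lem:sound}, and~\ref{lem:complete} establish PSPACE-hardness for orthogonal plane instances with two holes. With Lemma~\ref{lem:member}, this proves Theorem~\ref{thm:main}.

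\section{Lower Bounds on Plan Length and Running Time}

The next two lemmas, combined with Lemma~\ref{lem:upper}, prove Theorems~\ref{thm:length} and~\ref{thm:solv}.

\begin{lemma}
For fixed $h\ge2$ and all large $n$, some solvable orthogonal plane instance with $n$ vertices and $h$ holes requires $\exp((1-o(1))\sqrt{n\ln n})$ moves.
\end{lemma}

\begin{proof}
Form an ear system from one $\alpha$-clock for each prime $p$ with $5\le p\le x$ and one $\beta$-clock of length $5$ at each end. Leave one unused cell between neighbors, and choose $o$ between the first two $\alpha$-clocks. Let $M$ be the product of the lengths of the $\alpha$-clocks, and let the goal be $C_w$ for $w=\alpha^{\lfloor M/2\rfloor}$. Every word with the same effect has $\sigma_\alpha\equiv\lfloor M/2\rfloor\pmod M$, and so has at least $\lfloor M/2\rfloor$ letters. By Lemma~\ref{lem:words}, the instance is solvable and requires at least that many moves.

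By the prime number theorem, $\ln M=(1+o(1))x$, and the number of vertices is
\[
\sum_{p\le x}\bigl(p+O(1)\bigr)=(1+o(1))\frac{x^2}{2\ln x}.
\]
We can therefore choose $x=(1-o(1))\sqrt{n\ln n}$ so that this number is at most $n-h$. Add distant isolated vertices until there are $n$ vertices, and leave exactly $h-2$ of them unoccupied.
\end{proof}

The Strong Exponential Time Hypothesis~\cite{IP01} implies that there is no $\delta>0$ for which satisfiability of CNF formulas with $N$ variables and $m$ clauses can be decided in time $2^{(1-\delta)N}(N+m)^{O(1)}$. As in~\cite{AY25}, our reduction first locks an assignment and then checks the clauses.

\begin{lemma}
Fix $h\ge3$ and $\varepsilon>0$. Under the Strong Exponential Time Hypothesis, solvability with $h$ holes cannot be decided in time $O(n^{h-1-\varepsilon})$ on instances whose edges are horizontal or vertical and may cross.
\end{lemma}

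\begin{proof}
We may assume $\varepsilon\le1$. Split the variables of a formula into $k=h-1$ groups of size at most $\lceil N/k\rceil$. As before, a room is a tree of edges without keys, and a door is an edge between rooms with exactly one key. We use rooms $P_0,\dots,P_m$, a room $R_i$ for each group $i$, and a room $R_{i,a}$ for each assignment $a$ to group $i$. The doors are as follows.
\begin{itemize}
\item For each $(i,a)$, a door joins $R_i$ and $R_{i,a}$. Its key is in $P_0$.
\item For each clause $j$ and each $(i,a)$ that satisfies it, a door joins $P_{j-1}$ and $P_j$. Its key is in $R_{i,a}$.
\end{itemize}
Attach a 4-cycle to one vertex of $P_m$. The holes start in $P_0,R_1,\dots,R_k$. The goal is to rotate the agents on the three new vertices of the 4-cycle and to fix all other agents.

To draw this graph with $r=1/4$, give each room its own even row and a vertex in column $0$. Draw the $t$-th door, $t\ge1$, as one vertical edge in column $3t$ between the rows of its two rooms. Choose an odd row $y$ between them. Draw a vertical edge from the row of the room that is to contain the key to $(3t+1,y)$, and then a horizontal edge to the key $(3t+\frac14,y)$. Join consecutive vertices in each even row. Draw the 4-cycle as a unit square to the left of column $0$. The argument of Lemma~\ref{lem:keys} shows that there are no unintended keys and that all vertices are more than $2r$ apart.

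Suppose that $(a_1,\dots,a_k)$ satisfies the formula. The hole in $P_0$ lets the other holes enter the rooms $R_{i,a_i}$, and they in turn let it reach $P_m$. It goes around the 4-cycle in the required direction, and then the holes retrace all their earlier steps. This reaches the goal.

Conversely, in any solution the hole from $P_0$ reaches $P_m$. Consider the period between its first arrival there and its preceding departure from $P_0$. In this period no other hole changes rooms, while a door is crossed for every clause. So the partial assignments held by the other holes satisfy the formula.

The instance has $n=O(m2^{N/k})$ vertices and is built in time $2^{N/k}(N+m)^{O(1)}$. Since $k\ge2$, an $O(n^{k-\varepsilon})$-time algorithm would decide satisfiability in time $2^{(1-\varepsilon/k)N}(N+m)^{O(1)}$.
\end{proof}

\section{Conclusion}

With one hole, large agents behave like point agents on a subgraph. With two holes, shortest plans can be superpolynomially long and \SLA{} is PSPACE-complete, even for orthogonal plane instances. Solvability nevertheless remains polynomial for every fixed number of holes. Our lower bound on the running time uses crossing edges, and we leave open whether solvability on plane graphs is fixed-parameter tractable in the number of holes.

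\begin{thebibliography}{99}

\bibitem{AY25}
A.~Agafonov and K.~Yakovlev.
Multi-agent path finding for large agents is intractable.
In \emph{Proc. ECAI}, pages 4856--4863, 2025. arXiv:2505.10387.

\bibitem{BS92}
L.~Babai and \'A.~Seress.
On the diameter of permutation groups.
\emph{European Journal of Combinatorics}, 13:231--243, 1992.

\bibitem{BC09}
P.~Bonsma and L.~Cereceda.
Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances.
\emph{Theoretical Computer Science}, 410:5215--5226, 2009.

\bibitem{Brunner20}
J.~Brunner, L.~Chung, E.~D. Demaine, D.~Hendrickson, A.~Hesterberg, A.~Suhl, and A.~Zeff.
$1\times1$ Rush Hour with fixed blocks is PSPACE-complete.
arXiv:2003.09914, 2020.

\bibitem{DY22}
S.~Dergachev and K.~Yakovlev.
Towards a complete multi-agent pathfinding algorithm for large agents.
In \emph{Proc. MICAI}, pages 355--367, 2022.

\bibitem{FHL80}
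M.~Furst, J.~Hopcroft, and E.~Luks.
Polynomial-time algorithms for permutation groups.
In \emph{Proc. FOCS}, pages 36--41, 1980.

\bibitem{HD05}
R.~A. Hearn and E.~D. Demaine.
PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation.
\emph{Theoretical Computer Science}, 343:72--96, 2005.

\bibitem{IP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62:367--375, 2001.

\bibitem{Jerrum85}
M.~R. Jerrum.
The complexity of finding minimum-length generator sequences.
\emph{Theoretical Computer Science}, 36:265--289, 1985.

\bibitem{KMS84}
D.~Kornhauser, G.~Miller, and P.~Spirakis.
Coordinating pebble motion on graphs, the diameter of permutation groups, and applications.
In \emph{Proc. FOCS}, pages 241--250, 1984.

\bibitem{Landau03}
E.~Landau.
\"Uber die Maximalordnung der Permutationen gegebenen Grades.
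\emph{Archiv der Mathematik und Physik}, 5:92--103, 1903.

\bibitem{Li19}
J.~Li, P.~Surynek, A.~Felner, H.~Ma, T.~K.~S. Kumar, and S.~Koenig.
Multi-agent path finding for large agents.
In \emph{Proc. AAAI}, pages 7627--7634, 2019.

\bibitem{RW90}
D.~Ratner and M.~Warmuth.
The $(n^2-1)$-puzzle and related relocation problems.
\emph{Journal of Symbolic Computation}, 10:111--137, 1990.

\bibitem{Savitch70}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4:177--192, 1970.

\bibitem{SM73}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proc. STOC}, pages 1--9, 1973.

\bibitem{Wilson74}
R.~M. Wilson.
Graph puzzles, homotopy, and the alternating group.
\emph{Journal of Combinatorial Theory, Series B}, 16:86--96, 1974.

\bibitem{ZKY26}
M.~Zhang, N.~Kamiyama, and K.~Yoshiwatari.
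PSPACE-completeness of multi-agent path finding for large agents.
arXiv:2608.12955, 2026.

\end{thebibliography}

\end{document}
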